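\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\sS}{(s,S)}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\La}{\Lambda}
\newcommand{\bS}{\bar S}
\newcommand{\hN}{\widehat N}

\begin{document}

\title{\bf When Is an $\sS$ Policy Nearly Optimal?\\
A Markov-Modulated Retrial Inventory System\\ with Lead Times in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article treats a continuous review inventory system with an unreliable
exponential server, a retrial orbit, and a finite Markovian environment. Lead
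times are i.i.d., on a clock that the environment may modulate, and have
bounded mean residual life. We compare fixed $\sS$ policies with all
history-dependent ordering policies as the traffic intensity $\rho$ increases
to one. If only one order may be outstanding, an explicit $\sS$ policy is
within an additive constant of the minimum average cost. If orders may overlap,
the best $\sS$ policy has this property if and only if the lead time is
constant. For exponential lead times we find the minimum cost up to $O(1)$ in
both cases. Apart from a common term proportional to $1/(1-\rho)$, it is of
order $\log\frac1{1-\rho}$ in the first case and $\log\log\frac1{1-\rho}$ in
the second.
\end{abstract}

\section{Introduction}

The $\sS$ policy owes its place in inventory theory to the theorems of Scarf
\cite{scarf} and Iglehart \cite{iglehart}, which show it to be optimal when
demands are independent and shortages are backlogged. Queueing inventory models
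add a server that must process each demand, and often a retrial orbit and
server failures as well; see \cite{artalejo,krish} and the survey
\cite{survey}. This literature usually assumes the form of the policy and tunes
the thresholds numerically. The classical theorems do not justify that
assumption. Optimal thresholds depend on the state of a random environment
(Song and Zipkin \cite{song}), and optimal orders depend on the length of the
queue (He, Jewkes, and Buzacott \cite{he}; Berman and Kim \cite{berman}). The
last two papers are the closest to this one. They use Markov decision processes
and compare the optimal policy numerically with simpler ones.

Cordeiro, Chen, Larrain-Hubach, and Abramson \cite{source} combined retrials,
failures, and a random environment in one model, and minimized an average cost
over $\sS$ pairs under instantaneous replenishment. They named the model with
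replenishment delay as the next problem, and expected its optimal pair to be an
interior point. Delay couples the stock to the orbit, because a stock-out
wastes service capacity.

We study the delayed model in heavy traffic, and we optimize over \emph{all}
nonanticipating policies. Let $\eps=1-\rho$ and $\La=\log(1/\eps)$, and let
$C_h$ and $C_b$ be the holding and blocking cost rates. Suppose that the lead
time has bounded mean residual life. With an explicit constant $\kappa$, the
following hold as $\eps\downarrow0$.

\begin{enumerate}
\item \emph{One order at a time} (Theorem \ref{thm:one}). An $\sS$ policy,
which ignores the orbit, the server, and the environment, is within $O(1)$ of
optimal. Its thresholds are fractiles of the service capacity over one lead
time and over two lead times. For exponential lead times the minimum cost is
\[
\frac{C_b\kappa}{\eps}
+\frac{C_h}{\gamma}\Bigl(2\La+\tfrac12\log\La-\log\log\La\Bigr)+O(1),
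\]
where $\gamma$ is explicit, and the nearly optimal thresholds are determined
up to $O(1)$ (Corollary \ref{cor:exp}). Both $s$ and $S-s$ diverge, which
confirms the expectation of \cite{source} in this regime.

\item \emph{Overlapping orders} (Theorem \ref{thm:overlap}). The best $\sS$
policy is within $O(1)$ of optimal if and only if the lead time is constant.

\item \emph{Overlapping orders with exponential lead times} (Theorem
\ref{thm:loglog}). The minimum cost is
\[
\frac{C_b\kappa}{\eps}+\frac{C_h\log\La}{\log(3/2)}+O(1).
\]
For every $\sS$ policy, the excess over the first term is at least of order
$\La/\log\La$.
\end{enumerate}

To our knowledge, no bounded optimality gap has previously been proved for a
queueing inventory system with lead times. Logarithmic safety stocks are
familiar in the control of queueing networks; see Meyn \cite{meyn}. For
lost-sales inventories without a queue, Huh et al.\ \cite{huh} show that the
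cost ratio of base-stock to optimal policies tends to one as the penalty grows,
and Hu \cite{hu} gives constant-factor guarantees. A bound on the cost ratio
would not resolve the terms that are of interest here. Stolyar and Wang
\cite{stolyar} showed that, with exponential lead times and a large demand
rate, order crossing can be exploited by enlarging the pipeline when stock is
low; see also T.~Wang \cite{twang}. Our adaptive policies use their idea in a
different regime, in which the demand rate is bounded and stock-outs must be
rare. The drift computations follow the method of \cite{eryilmaz}, corrected
for the environment by a Poisson equation as in \cite{hurtado}.

Section \ref{sec:counts} collects facts about Markov-modulated counts, and
Section \ref{sec:model} describes the system. Section \ref{sec:stab} bounds the
orbit from above, and Section \ref{sec:perf} gives estimates that hold under
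every policy of finite cost. The three theorems are proved in Section
\ref{sec:opt}.

\section{Markov-Modulated Counts}\label{sec:counts}

Let $Y$ be an irreducible Markov chain on a finite set $\cY$, with generator
$G$ and stationary law $\pi$. Points called \emph{ticks} occur at rate
$\mu(Y(t))\ge0$, where $\pi\mu=1$. The time of the $i$th tick is $\tau_i$. The
\emph{supplier's clock} runs at speed $\nu(Y(t))>0$, and a \emph{window of
length $U$} is a time interval during which this clock advances by $U$. For $U$
independent of $Y$ and the ticks, $D(U)$ is the number of ticks in the window
of length $U$ that starts at time $0$.

The lead time is a random variable $L>0$. Throughout the paper we assume that
its mean residual life is bounded, that is, for some $K<\infty$,
\begin{equation}\label{eq:A}
\E(L-t)^+\le K\,\Pb(L>t),\qquad t\ge0 .
\end{equation}
Bounded, gamma, and phase-type laws satisfy Eqn.~\eqref{eq:A}, as do all laws
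with increasing failure rate. The condition implies that $L$ has an exponential
moment. With $L'$ an independent copy of $L$, put
\[
D_1=D(L),\qquad D_2=D(L+L'),\qquad F_k(n)=\Pb_\pi(D_k>n).
\]
The letters $c$ and $C$ denote positive constants that may change from line to
line, and $\Delta(\cdot)$ denotes a diagonal matrix.

\begin{lemma}\label{lem:counts}
For all $y\in\cY$, $k\in\{1,2\}$, and integers $i,n\ge0$:
\begin{enumerate}
\item[(a)] $\E_y\tau_i\ge i-C$.
\item[(b)] $\Pb_y(D_k>n)\ge cF_k(n+|\cY|)$.
\item[(c)] $\E_\pi(D_k-n)^+\le CF_k(n)$ and $F_k(n+i)\le Ce^{-ci}F_k(n)$.
\item[(d)] If $L$ is exponential with mean one, then
$F_1(n)\asymp e^{-\gamma n}$ and $F_2(n)\asymp(n+1)e^{-\gamma n}$, where
$e^{-\gamma}\in(0,1)$ is the spectral radius of
$\Gamma=(\Delta(\mu+\nu)-G)^{-1}\Delta(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Model Description}\label{sec:model}

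The service mechanism is that of \cite{source}. The environment $Z$ is an
irreducible Markov chain on $\{1,\dots,m\}$. In state $z$ the rates are as
follows.
\begin{center}\small
\begin{tabular}{|l|cccccc|}\hline
\textbf{Process}&Arrival&Service&Failure&Repair&Retrial&Supplier's clock\\\hline
\textbf{Rate}&$\rho\lambda_z$&$\mu_z$&$\xi_z$&$\alpha_z$&$\theta_z$&$\nu_z$\\\hline
\end{tabular}
\end{center}
All are positive, except that $\xi_z$ may vanish. Let $R$ be the orbit size and
$I$ the stock on hand. Each demand in orbit retries at rate $\theta_z$. A new or
retrying demand enters service if the server is idle and $I\ge1$. Otherwise it
goes to, or stays in, the orbit. A service completion removes one demand and
one item. The server fails at rate $\xi_z$ whether idle or busy, and an
interrupted demand goes to the orbit. We write $N$ for the number of demands in
the system, so that $R\le N\le R+1$, and $\chi$ for the indicator that the
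server is operational and idle.

The pair $Y=(Z,\text{operational or failed})$ is an autonomous Markov chain,
irreducible on its reachable states. Put $\mu(y)=\mu_z$ in operational states
and $\mu(y)=0$ in failed states, and put $\lambda(y)=\lambda_z$ and
$\nu(y)=\nu_z$. We choose the unit of time and the scale of $\rho$ so that
$\pi\mu=\pi\lambda=1$. Thus $\rho$ is the ratio of the mean arrival rate to the
mean service capacity.\footnote{For $m>1$ the condition $\rho<1$ differs from
the criterion in \cite[Theorem~2]{source}, which we do not use. That criterion
continues to depend on the repair rates when the failure rates tend to zero.}

Service is driven by the ticks of Section \ref{sec:counts}. A tick is a
\emph{completion} if the server is busy, a \emph{stock-out tick} if $I=0$, and
a \emph{wasted tick} if the server is idle although $I\ge1$.

A \emph{policy} chooses the initial stock and the times and integer sizes of
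orders. It may randomize and may use the entire history of the system. It
places finitely many orders in finite time. The size of an order is fixed when
it is placed, and there is no cancellation or disposal. Each order arrives at
the end of a window whose length is a fresh independent copy of $L$, which is
not revealed before delivery. When $\nu\equiv1$, lead times are simply i.i.d.
Initially $N=0$, the server is idle, and nothing is on order. The
\emph{position} $H$ is the stock on hand plus the stock on order. We consider
two supply regimes.
\begin{itemize}
\item \emph{One order at a time.} An order may be placed only if none is
outstanding. The $\sS$ policy orders $S-I$ items whenever this is permitted and
$I\le s$.
\item \emph{Overlapping orders.} Any number of orders may be outstanding, and
several may be placed at once. The $\sS$ policy places one order for $S-s$
items whenever $H$ falls to $s$.
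\end{itemize}
In both cases $0\le s<S$, and the $\sS$ policy starts with $I=S$.

With the cost elements $C_h,C_b>0$ and $C_o,C_p\ge0$ of \cite{source}, the
average cost is
\[
C_T=\limsup_{t\to\infty}\frac1t\,\E\Bigl[\int_0^t(C_hI+C_bR)\,du
+C_o\,\#\{\text{orders by }t\}+C_p\,\#\{\text{items ordered by }t\}\Bigr].
\]
In a given regime, $V$ is the infimum of $C_T$ over all policies and $V_{sS}$
is its infimum over $\sS$ policies. From now on $\eps=1-\rho>0$ is sufficiently
small. Constants, including those in $O(\cdot)$, may depend on the fixed rates,
the costs, and the law of $L$. They do not depend on $\eps$ or on the policy.

\section{System Stability}\label{sec:stab}

Let $g\ge0$ solve the Poisson equation $Gg=\mu-\rho\lambda-\eps$. We take $g$
affine in $\rho\in[0,1]$, so that it is uniformly bounded. Define
\[
v(y)=\rho\lambda(y)+\mu(y)+\sum_{y'}G(y,y')\bigl(g(y')-g(y)\bigr)^2,\qquad
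r(y)=\begin{cases}\mu_z^2/\theta_z,&y\text{ operational},\\
\alpha_z\mu_z/\theta_z,&y\text{ failed}.\end{cases}
\]
Let $\kappa$ be the value of $\pi(v/2+r)$ at $\rho=1$. Then
$\pi(v/2+r)=\kappa+O(\eps)$.

Orders and deliveries do not change $(N,Y,\chi)$. Under any policy, Dynkin's
formula therefore applies to a function $f$ of these variables with polynomial
growth, and the drift $\cA f$ depends on the stock only through $\ind{I\ge1}$.
Put $W=N+g(Y)$ and $\varphi=\chi\mu_Z/\theta_Z$. Writing $\mu$ for $\mu(Y)$, we
have
\begin{equation}\label{eq:drift}
\begin{gathered}
\cA W=\mu\chi-\eps,\qquad
\cA(W^2/2)=W(\mu\chi-\eps)+\tfrac12(v-\mu\chi),\\
\cA\varphi=r-\mu N\chi\ind{I\ge1}+O(\chi).
\end{gathered}
\end{equation}
In the last formula, $r$ comes from completions and repairs, and the second
term comes from successful retrials.

\begin{lemma}\label{lem:upper}
Under every policy,
\[
\eps\,\E\int_0^tN\,du\le(\kappa+C\eps)t+\E\int_0^t\mu N\ind{I=0}\,du+C .
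\]
\end{lemma}
\begin{proof}
Let $\psi$ be a uniformly bounded solution of $G\psi=\pi(v/2+r)-v/2-r$, and put
$f=W^2/2+\varphi+\psi(Y)$. The server cannot be busy when $I=0$, so
Eqn.~\eqref{eq:drift} gives
\[
\cA f=-\eps N+\kappa+\mu N\ind{I=0}+O(\eps+\chi).
\]
For a large constant $C_1$, the drift of $f-C_1W$ is therefore at most
$-\eps N+\kappa+\mu N\ind{I=0}+C\eps$. Since $f-C_1W\ge-C$, Dynkin's formula
gives the result.
\end{proof}

The next result turns a bound on the frequency of stock-outs into a bound on
the orbit.

\begin{lemma}\label{lem:windows}
Let $0=t_0<t_1<\cdots$ be stopping times with at least $q$ completions in each
$(t_{j-1},t_j]$, where $1\le q\le C\La$. Suppose that at each $t_j$, $j\ge1$,
there starts a window of each of at most two types $k$. Its length is
distributed as $U_k$, and is independent of the history at $t_j$, of $Y$, and
of the ticks and arrivals. Assume that
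\[
\E U_k^4\le C,\qquad \E_\pi\bigl(D(U_k)-n_k\bigr)^+\le Cq\eps^2 .
\]
If every stock-out tick lies in a window of some type $k$ and is preceded in
that window by at least $n_k$ ticks, then
$\limsup_{t}t^{-1}\E\int_0^tN\,du\le\kappa/\eps+C$.
\end{lemma}
\begin{proof}
Consider a window starting at $t_j$ that contains $D$ ticks and $A$ arrivals,
and put $X=(D-n_k)^+$. The sum of $N$ over the stock-out ticks that it covers is
at most $(N(t_j)+A)X$. Since $\Pb_y\le C\Pb_\pi$, conditionally on the history
at $t_j$ we have $\E X\le Cq\eps^2$. By H\"older's inequality,
\[
\E AX\le(\E X)^{2/3}(\E A^3D)^{1/3}\le C\eps .
\]
For each completion time $\sigma\in(t_{j-1},t_j]$, the value $N(t_j)$ is at most
$N(\sigma-)$ plus the number of arrivals in that interval. Summing over $q$
such completions for each $j$ gives
\[
q\,\E\sum_{0<t_j\le t}N(t_j)\le C\,\E\int_0^tN\,du+Cqt .
\]
The expected number of $t_j$ in $(0,t]$ is at most $Ct$. Hence
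\begin{equation}\label{eq:rare}
\E\int_0^t\mu N\ind{I=0}\,du\le C\eps^2\,\E\int_0^tN\,du+C\eps t .
\end{equation}
Substitute this in Lemma \ref{lem:upper} and divide by $(\eps-C\eps^2)t$.
\end{proof}

We will also use the following bound, valid for every policy and every $b\ge0$:
\begin{equation}\label{eq:convert}
\E\int_0^t(I-b)^+du\le
C\,\E\sum_{\text{completions }\sigma\le t+1}(I(\sigma-)-b)^+ .
\end{equation}
Indeed, if $I(u)\ge1$, a completion occurs in $(u,u+1]$ with conditional
probability at least $c$, because a repair, an arrival, and a tick suffice. The
first such completion finds at least $I(u)$ items.

\section{Long-Run Performance Measures}\label{sec:perf}

Fix a policy of finite cost, in either regime. The function $\E[N(t)+I(t)]$ has
bounded time averages and decreases at a bounded rate, so it is $o(t)$. We
write $\av{f}$ for the limit of $t^{-1}\E\int_0^tf\,du$ as $t\to\infty$ along a
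fixed ultrafilter. The \emph{rate} of a stream of events or items is defined in
the same way. The first formula in Eqn.~\eqref{eq:drift} shows that
\begin{equation}\label{eq:idle}
\av{\mu\chi}=\eps ,
\end{equation}
and here the ordinary limit exists. Thus completions have rate $\rho$, and all
other ticks together have rate $\eps$.

Put $\hN=\min(N,1/\eps)$ and $\zeta=\max(\eps\hN,\eps^{1/2})$. Let
$\bS=\lceil B\La\rceil$, where $B$ is a sufficiently large constant. Order $j$
is placed at time $t_j$ and raises the position from $s_j$ to $S_j=s_j+q_j$. We
call it \emph{small} if $S_j\le\bS$, and \emph{large} otherwise.

\begin{lemma}\label{lem:lower}
Under every policy of finite cost:
\begin{enumerate}
\item[(a)] $C_T\ge C_b\kappa/\eps+C_h\av{I}+(C_b/\eps)\av{\mu\hN\ind{I=0}}-C$.
\item[(b)] $\av{\ind{N\le n}}\le C\eps n$ for $n\ge1$, and
$\av{\log(1/\zeta)}\le C$.
\item[(c)] For $n\ge\eps^{-1/2}$, the items in small orders with $N(t_j)\le n$
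have rate at most $C\eps n$. The sum of $q_j\log(1/\zeta(t_j))$ over small
orders has rate at most $C$.
\item[(d)] At a stopping time with $N\ge\eps^{-1/2}$, the conditional
probability that seven or more of the next $2\bS$ ticks are wasted is at most
$\eps^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
A function of $(N,Y,\chi)$ with linear growth has average drift zero, because
$\E N(t)=o(t)$.

(a) For $n\ge1/\eps$ let $\Theta(x)=\int_0^x(u\wedge n)\,du$. Convexity, and the
computation that gave Eqn.~\eqref{eq:drift}, yield
\begin{align*}
\cA\Theta(W)&\ge(W\wedge n)(\mu\chi-\eps)+\tfrac12v\ind{N\le n-C}-C\chi,\\
\cA(\varphi\ind{N\le n})&\ge r\ind{N\le n}-\mu(N\wedge n)\chi\ind{I\ge1}-C\chi .
\end{align*}
Add these, take averages, and use $N\le W\le N+C$ and Eqn.~\eqref{eq:idle}. The
result is
\[
\eps\av N\ge\av{(v/2+r)\ind{N\le n-C}}+\av{\mu\hN\ind{I=0}}-C\eps .
\]
Since $\av N<\infty$, the first term on the right tends to $\pi(v/2+r)$ as
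$n\to\infty$. Part (a) follows from $R\ge N-1$.

(b) Let $k=n+1+\max g$. The function $\frac12((k-W)^+)^2$ is convex in $W$.
Keeping only the second-order term due to arrivals, its drift is at least
$-k\mu\chi+c\ind{N\le n}$. Averaging gives the first claim. For the second, use
\begin{equation}\label{eq:layer}
\log(1/\zeta)\le\int_0^{\La/2}\ind{N\le e^{-u}/\eps}\,du .
\end{equation}

(c) Let $M$ be the number of ticks in $(t,t+\bS]$. The position after the last
small order in this interval is at most $\bS$. Hence the small orders in the
interval contain at most $\bS+M$ items. If one of them has $N(t_j)\le n$, then
$N(t)\le2n$ or $M>n$. Given the history at $t$, the count $M$ is dominated by a
Poisson variable of mean $C\bS$. The expected number of the items in question is
therefore at most $C\bS\,\Pb(N(t)\le2n)+\eps$. Average over $t$, divide by
$\bS$, and apply (b). The second claim follows from Eqn.~\eqref{eq:layer}.

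(d) Until these ticks have occurred we have $N\ge\eps^{-1/2}/2$. The intensity
of wasted ticks is then at most $C\eps^{1/2}$ times that of successful retrials.
Between consecutive ticks, the number of successful retrials is at most one
plus the number of failures, and this has bounded mean. Each tick is therefore
wasted with conditional probability at most $C\eps^{1/2}$. A union bound gives
$(2\bS)^7(C\eps^{1/2})^7\le\eps^3$.
\end{proof}

Part (d) will be used as follows. Start from a stopping time with
$N\ge\eps^{-1/2}$. Suppose that $n+7$ ticks occur during a period in which at
most $n\le\bS$ items are available. Outside an event of probability $\eps^3$,
one of these is a stock-out tick, and at that tick $\hN$ has at least half its
starting value. We put $w=|\cY|+6$, so that by Lemma \ref{lem:counts}(b),
\begin{equation}\label{eq:w}
\Pb_y(D_k\ge n+7)\ge cF_k(n+w).
\end{equation}

\section{Optimization Study}\label{sec:opt}

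\subsection{One Order at a Time}

The reorder point must cover the consumption during one lead time. The
order-up-to level must cover two, because the next order cannot be placed until
the present one arrives. Accordingly, define
\begin{equation}\label{eq:Psi}
\Psi=\min\Bigl\{\frac{s+S}{2}\;:\;0\le s<S,\ \
F_1(s)\le(S-s)\eps^2,\ \ F_2(S)\le(S-s)\eps^2\Bigr\},
\end{equation}
the minimum being over integers. This problem involves neither the cost
coefficients nor the retrial rates.

\begin{thm}\label{thm:one}
Suppose that Eqn.~\eqref{eq:A} holds and that only one order may be
outstanding. As $\eps\downarrow0$,
\[
V=\frac{C_b\kappa}{\eps}+C_h\Psi+O(1).
\]
The $\sS$ policy given by any minimizer in Eqn.~\eqref{eq:Psi} has cost
$V+O(1)$. In particular, $V_{sS}-V=O(1)$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:counts}(c), $\Psi\le C\La$, so we may take $\bS\ge4\Psi$. Also
$\Psi\to\infty$, since $F_1$ is everywhere positive.

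\emph{Upper bound.} Use a minimizing pair and put $q=S-s$. At least $q$
completions separate consecutive orders. At a stock-out tick some order $j$ is
outstanding, and there are two cases.
\begin{itemize}
\item If $s_j=s$, the tick lies in the window of length $L_j$ starting at $t_j$,
and is preceded there by at least $s$ ticks.
\item If $s_j<s$, order $j$ was placed on delivery of order $j-1$. The tick then
lies in the window of length $L_{j-1}+L_j$ starting at $t_{j-1}$, and is
preceded there by at least $S$ ticks.
\end{itemize}
By Lemmas \ref{lem:counts}(c) and \ref{lem:windows}, the average of $N$ is at
most $\kappa/\eps+C$. In particular the cost is finite.

Between two orders, the positions found by completions run through
$S,S-1,\dots$ down to $s+1$ or lower. Their mean is at most $(s+S+1)/2$. By
Eqn.~\eqref{eq:idle}, the time average of $\mu H$ is thus at most
$(s+S+1)/2+S\eps$. Let $Gh=1-\mu$. The product rule for $Hh(Y)$ gives
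\[
\E\int_0^tH(1-\mu)\,du=\E\bigl[Hh(Y)\bigr]_0^t-\E\int_0^th(Y)\,dH\le C(S+t),
\]
since the total variation of $H$ is at most twice the number of completions.
The average of $I\le H$ is therefore at most $\Psi+C$. Orders and ordered items
have rate at most one. Hence $C_T\le C_b\kappa/\eps+C_h\Psi+C$.

\emph{Lower bound.} Take any policy of finite cost. We distribute the two
variable terms of Lemma \ref{lem:lower}(a) among the orders, accounting for
holding costs item by item as in \cite{axsater}. Choose $T=T(\eps)$ so that
$\Pb_y(\tau_{2\bS}>T)\le\eps^3$ and $\E_y(\tau_{\bS}-T)^+\le1$ for all $y$.
Order $j$ is charged only for costs in $[t_j,t_j+T]$, and over the horizon
$[0,t]$ we use only orders placed by time $t-T$. These contain at least
$\rho t-o(t)$ items in expectation, since every completion consumes an item.
The charges below are conditional expectations at time $t_j$.

Let items be consumed in order of delivery. The items of order $j$ have ranks
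$i=s_j+1,\dots,S_j$ at time $t_j$. The item of rank $i$ cannot leave before the
$i$th subsequent tick, and its delivery takes mean time at most $C$. By Lemma
\ref{lem:counts}(a), its expected time in stock during $[t_j,t_j+T]$ is at least
$(i\wedge\bS)-C$. The holding charge per item is thus at least
$C_h(s_j+S_j)/2-C$ for a small order. For a large order it is at least
$C_h\bS/2-C\ge2C_h\Psi-C$.

Now let order $j$ be small, with $N(t_j)\ge\eps^{-1/2}$. Only $s_j$ items are
available in the window of length $L_j$ starting at $t_j$. Whatever the policy
does, only $S_j$ items are available in the window of length $L_j+L_{j+1}$.
Apply Lemma \ref{lem:lower}(d) and Eqn.~\eqref{eq:w}. With probability at least
\[
c\bigl(F_1(s_j+w)+F_2(S_j+w)\bigr)-2\eps^3,
\]
a stock-out tick with $\hN\ge\hN(t_j)/2$ occurs in $(t_j,t_j+T]$ before order
$j+1$ is delivered. Any tick is claimed in this way by at most two orders. Put
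\[
x_j=\frac{F_1(s_j+w)+F_2(S_j+w)}{q_j\eps^2},\qquad\zeta_j=\zeta(t_j).
\]
The total charge per item of this order is then at least
\begin{equation}\label{eq:charge}
C_h\frac{s_j+S_j}{2}+c\,x_j\zeta_j-C .
\end{equation}

By Lemma \ref{lem:counts}(c), raising both $s_j$ and $S_j$ by
$\lceil C+C\log^+x_j\rceil$ gives a feasible pair in Eqn.~\eqref{eq:Psi}. Thus
$(s_j+S_j)/2\ge\Psi-C-C\log^+x_j$. Moreover,
\begin{equation}\label{eq:log}
\log^+x\le\log^+(x\zeta)+\log(1/\zeta),\qquad
\sup_{u\ge0}\,(C\log^+u-cu)<\infty .
\end{equation}
Hence the quantity in Eqn.~\eqref{eq:charge} is at least
$C_h\Psi-C-C\log(1/\zeta_j)$. The same bound holds for a small order with
$N(t_j)<\eps^{-1/2}$, because then $\log(1/\zeta_j)=\La/2$ and charges are
nonnegative. Summing over orders and applying Lemma \ref{lem:lower}(a) and (c),
we obtain
\[
C_T\ge C_b\kappa/\eps+\rho(C_h\Psi-C)-C .
\]
Since $\eps\Psi\to0$, the proof is complete.
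\end{proof}

When $L$ is exponential with mean one, an order is delivered at rate $\nu_z$ in
environment $z$, and the thresholds can be found explicitly.

\begin{cor}\label{cor:exp}
Suppose that $L$ is exponential with mean one and that only one order may be
outstanding. With $\gamma$ as in Lemma \ref{lem:counts}(d),
\[
V=\frac{C_b\kappa}{\eps}
+\frac{C_h}{\gamma}\Bigl(2\La+\tfrac12\log\La-\log\log\La\Bigr)+O(1).
\]
A family of $\sS$ policies, indexed by $\eps$, has cost $V+O(1)$ if and only if
\[
s=\frac{2\La-\log\log\La}{\gamma}+O(1),\qquad S-s=\frac{\log\La}{\gamma}+O(1).
\]
\end{cor}

\begin{proof}
Describe a pair $\sS$ by $a$, $b$, and $d=\max(|a|,|b|)$, where
\[
\gamma s=2\La-\log\log\La+a,\qquad\gamma S=2\La+\log\La-\log\log\La+b .
\]
Then $(s+S)/2=\Psi_0+(a+b)/(2\gamma)$, where
$\gamma\Psi_0=2\La+\frac12\log\La-\log\log\La$.

If $d$ is bounded, Lemma \ref{lem:counts}(d) gives
$F_1(s)\asymp e^{-a}(S-s)\eps^2$ and $F_2(S)\asymp e^{-b}(S-s)\eps^2$. The proof
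of the upper bound in Theorem \ref{thm:one} then applies, and the cost is at
most $C_b\kappa/\eps+C_h\Psi_0+O(1)$.

For any pair we have $\gamma(S-s)\le(1+2d)\log\La$. We also have
$(S+1)/\La\ge c/(1+d)$, since $\gamma S<\La$ forces $d\ge\La$. Therefore
\[
x=\frac{F_1(s+w)+F_2(S+w)}{(S-s)\eps^2}\ge c\,\frac{e^{-a}+e^{-b}}{(1+d)^2}.
\]
If $\min(a,b)\ge-d/2$, then $a+b\ge d/2$. Otherwise $x\ge ce^{d/4}$. Let $d_j$
be the value of $d$ for $(s_j,S_j)$. In both cases the quantity in
Eqn.~\eqref{eq:charge} is at least
\[
C_h\Psi_0+c\min(d_j,\La)-C-C\log(1/\zeta_j).
\]
As before, this bound extends to the remaining small orders. It holds without
its last term for large orders, if $B$ is large. Consequently every policy of
finite cost satisfies
\[
C_T\ge\frac{C_b\kappa}{\eps}+C_h\Psi_0-C
+c\cdot\text{rate of }\sum_jq_j\min(d_j,\La).
\]
This proves the formula for $V$ and the sufficiency of the stated thresholds.

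Now let a family of $\sS$ policies have cost $V+O(1)$. By the last display,
there is a constant $C'$ such that orders with $d_j\le C'$ carry items at rate
at least $1/2$. These orders have $q_j\ge q^*=(\log\La-2C')/\gamma$. If $s_j<s$,
then $q_j$ is at most the number of ticks in the preceding lead time. Orders
with $s_j<s$ and $q_j\ge q^*$ therefore carry items at rate at most
$C\,\E_\pi[D_1;D_1\ge q^*]$, which tends to zero. Some order with $d_j\le C'$
must thus have $(s_j,S_j)=\sS$, and so $d\le C'$.
\end{proof}

\subsection{Overlapping Orders}

If lead times are random, some of many simultaneous orders will arrive in
nearly the shortest possible time. Such a burst creates a large surplus, but it
is cheap if it is needed rarely enough. An $\sS$ policy cannot use this device.

\begin{thm}\label{thm:overlap}
Suppose that Eqn.~\eqref{eq:A} holds and that orders may overlap. Then
$V_{sS}-V$ is bounded as $\eps\downarrow0$ if and only if $L$ is almost surely
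constant. More precisely:
\begin{enumerate}
\item[(i)] If $L$ is constant and $s^*=\min\{s:F_1(s)\le\eps^2\}$, then
$V=C_b\kappa/\eps+C_hs^*+O(1)$, and the $(s^*,s^*+1)$ policy has cost $V+O(1)$.
\item[(ii)] If $L$ is not constant, then $V_{sS}-V\ge c\La/(\log\La)^2$ and
$V_{sS}\ge C_b\kappa/\eps+c\La/\log\La$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Under the $(s^*,s^*+1)$ policy each completion generates an order. At a
stock-out tick, $s^*+1$ orders are outstanding, and at least $s^*$ ticks have
occurred since the oldest was placed. Lemma \ref{lem:windows} applies with
$q=1$, and $I\le s^*+1$. This gives the upper bound.

For the lower bound we use the classical argument based on the position
\cite{karlin}. Take $\bS\ge s^*$ and any policy of finite cost, and put
$T=L/\min_z\nu_z$. Everything on order at time $t$ arrives by $t+T$, so
$\E I(t+T)\ge\E H(t)-C$. Only $H(t)$ items are available in the window of length
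$L$ starting at $t$. Suppose that $H(t)\le\bS$ and $N(t)\ge\eps^{-1/2}$. Then a
stock-out tick with $\hN\ge\hN(t)/2$ occurs in $(t,t+T]$ with conditional
probability at least $cF_1(H(t)+w)-\eps^3$. Each tick is claimed by a set of
times of length at most $T$. We may therefore charge time $t$ at the rate
\[
C_hH(t)+c\,x\,\zeta(t)-C,\qquad x=F_1(H(t)+w)/\eps^2 .
\]
By Lemma \ref{lem:counts}(c), $H(t)\ge s^*-C-C\log^+x$. By Eqn.~\eqref{eq:log},
the charge is at least $C_hs^*-C-C\log(1/\zeta(t))$. At all other times the
holding charge alone satisfies this bound. Lemma \ref{lem:lower}(a) and (b)
finish the proof of (i).

(ii) All lengths in this part are measured on the supplier's clock. Let $l_0$
be the essential infimum of $L$. Choose $T>l_0$ and $\delta>0$ with
$\Pb(L>T+\delta)>0$. Then $l_2=\E\min(L,T)$ exceeds $l_0$. Fix
$l_1\in(l_0,l_2)$. Let $\omega=\max_y\mu(y)/\nu(y)$, attained at $y^*$.

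\emph{Step 1: the reorder point of a good $\sS$ policy.} The policy of Theorem
\ref{thm:one} is still admissible, so $V\le C_b\kappa/\eps+C_0\La$ for some
$C_0>0$. It suffices to consider $\sS$ policies of cost at most
$C_b\kappa/\eps+(C_0+1)\La$. The mean number of items on order is at most $C$.
We have $H>s$, and also $\av H\ge cS$ because completions find the positions
$S,\dots,s+1$ in rotation. Thus
\begin{equation}\label{eq:sSlower}
C_T\ge C_b\kappa/\eps+C_h\max(s,cS)-C ,
\end{equation}
and so $S\le\bS$ if $B$ is large. By Lemma \ref{lem:lower}(c), for a small
constant $c_0$, orders placed when $N>c_0/\eps$ have rate at least $1/(2\bS)$.

Attach to every tick an independent lead time, to be used if that tick triggers
an order. Put $n=s+7$. Starting from one of these orders, consider the event
that:
\begin{itemize}
\item the lead time of the order exceeds $T+\delta$;
\item $Y=y^*$ throughout $(\delta,T+\delta]$;
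\item exactly $n$ ticks occur in $(0,T+\delta]$, all of them after $\delta$, and
all their lead times end after $T+\delta$.
\end{itemize}
Its probability is at least $c(\omega l_2)^n/n!$, since
$\int_0^T\Pb(L>u)\,du=l_2$. On this event at most $s$ items are available. By
Lemma \ref{lem:lower}(d), a stock-out tick with $\hN\ge c/\eps$ occurs, except
with probability $\eps^3$. An order that claims a tick is outstanding at that
tick, so at most $\bS$ orders claim it. Lemma \ref{lem:lower}(a) now gives
$\eps^{-2}\bS^{-2}\bigl(c(\omega l_2)^n/n!-\eps^3\bigr)\le C\La$, whence
\begin{equation}\label{eq:n}
\frac{(\omega l_2)^n}{n!}\le C\La^3\eps^2 .
\end{equation}
It follows that $c\La/\log\La\le n\le C\La$. Together with
Eqn.~\eqref{eq:sSlower}, this proves the second claim of (ii).

\emph{Step 2: a better policy.} Let $k=\lfloor c_1n/\log n\rfloor$ for a small
constant $c_1$, and put $a=n-2k$ and $M=\lceil\La^2\rceil$. Start with $I=a+k$.
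At each completion that leaves $I<a+k$, place one \emph{regular} order for one
item. If the completion leaves $I<a$, call it an \emph{alarm}, and place $M$
\emph{extra} orders for one item each.

We realize the ticks by thinning a Poisson process of rate $\omega$. Each point
of this process carries independent lead times numbered $0,\dots,M$. Number $0$
serves for a regular order and the others for extra orders. At a given point,
let $P_i$ count the earlier points whose $i$th lead time is still running. Each
$P_i$ is Poisson with mean at most $\omega\,\E L$.

\emph{Step 3: its stock.} Consider an alarm. Since the stock was last at least
$a+k$, every completion has generated a regular order, and completions have
outnumbered deliveries by at least $k+1$. Hence $P_0\ge k$, an event of
probability at most $Ce^{-k}$.

Put $X=H-a-k\ge0$. A completion that finds $I>a+k$ lowers $X^2$ by at least
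$I-a-k$. An alarm finds $X\le\sum_iP_i$ and raises $X^2$ by $2MX+M^2$. Nothing
else changes $X$. By the Cauchy--Schwarz inequality, the increases of $X^2$ have
rate at most $CM^2e^{-k/2}$. This is bounded, because
$k\ge c\La/(\log\La)^2$. By Eqn.~\eqref{eq:convert}, the average stock is at
most $a+k+C$. Orders have rate at most $1+CMe^{-k}\le C$.

\emph{Step 4: its orbit.} At a stock-out tick, let $\sigma$ be the $a$th most
recent completion. The stock left at $\sigma$ plus the deliveries since $\sigma$
equals $a-1$. Thus $\sigma$ was an alarm, and fewer than $a$ of its extra orders
have arrived. Let $U$ be the $a$th smallest of the $M$ extra lead times attached
to a completion. The tick lies in the window of length $U$ starting at $\sigma$,
and is preceded there by at least $a-1$ ticks.

Since $a=o(M)$, Markov's inequality gives $\Pb(U>u)\le2\Pb(L>u)$. Since also
$\Pb(L\le l_1)>0$, a binomial tail bound gives $\Pb(U>l_1)\le e^{-cM}$. Using
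$(i-a+1)^+\le\binom ia$, we obtain
\[
\E_\pi\bigl(D(U)-a+1\bigr)^+\le\frac{(\omega l_1)^a}{a!}+Ce^{-cM}
\le\frac{(\omega l_2)^n}{n!}\Bigl(\frac{l_1}{l_2}\Bigr)^{n}
\Bigl(\frac{n}{\omega l_1}\Bigr)^{2k}+Ce^{-cM}.
\]
If $c_1$ is small, then $(l_1/l_2)^n(n/\omega l_1)^{2k}\le e^{-cn}$, and by
Eqn.~\eqref{eq:n} the right side is at most $\eps^2$. Lemma \ref{lem:windows}
applies with $q=1$, the stopping times being the completions. The new policy
therefore costs at most $C_b\kappa/\eps+C_h(s-k)+C$. By
Eqn.~\eqref{eq:sSlower}, it saves at least $C_hk-C\ge c\La/(\log\La)^2$.
\end{proof}

\subsection{Overlapping Orders with Exponential Lead Times}

With exponential lead times the bursts can be nested. A burst of $M$ orders
costs about $M^2$ in holding, and reduces the chance of losing one more item to
about $1/M$. A stock level reached with frequency $x$ can thus afford
$M\approx x^{-1/2}$, and the next level down is reached with frequency
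$x^{3/2}$. The following theorem shows that this calculation is sharp. Its
recursion resembles the layered induction used for balanced allocations
\cite{azar}.

\begin{thm}\label{thm:loglog}
Suppose that $L$ is exponential with mean one and that orders may overlap. As
$\eps\downarrow0$,
\[
V=\frac{C_b\kappa}{\eps}+C_h\,\frac{\log\log(1/\eps)}{\log(3/2)}+O(1).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\bar\mu$ and $\bar\lambda$ be the largest of the
$\mu_z$ and of the $\lambda_z$, and let $\underline\nu$ be the smallest $\nu_z$.
Choose $B_1\ge1$ with $\underline\nu B_1\ge\bar\mu+2\bar\lambda$, and put
\[
k=\lceil\log_{3/2}(2\La)\rceil,\qquad m_j=\exp\bigl((3/2)^j+1\bigr),\qquad
M_j=\lceil B_1m_j\rceil .
\]
Start with $I=k+1$. When a completion leaves $I=k-j$, with $0\le j\le k$, place
single-item orders until at least $M_j$ are outstanding. Since
$M_{j+1}-1\ge M_j$, at least $M_j$ orders are outstanding whenever $I=k-j$.

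For $-1\le j\le k$ let
\[
a_j=\E\int_0^t\ind{I=k-j}\,du,\qquad b_j=\E\int_0^t(N+1)\ind{I=k-j}\,du .
\]
For $j\ge0$, the function $\ind{I\le k-j}$ starts at zero, so Dynkin's formula
gives $\underline\nu M_ja_j\le\bar\mu a_{j-1}$. Hence $a_j\le a_{j-1}/m_j$. The
same argument for $(N+1)\ind{I\le k-j}$ gives
\[
\underline\nu M_jb_j\le\bar\mu b_{j-1}+\bar\lambda\sum_{i\ge j}a_i
\le\bar\mu b_{j-1}+2\bar\lambda b_j ,
\]
and hence $b_j\le b_{j-1}/m_j$. As $m_k\ge\eps^{-2}$, Eqn.~\eqref{eq:rare}
holds. By Lemma \ref{lem:upper}, the average of $N$ is at most $\kappa/\eps+C$.

Put $X=(H-k)^+$. The removal of an item lowers $X^2$ by at least $(I-k)^+$. The
orders placed at level $k-j$ raise $X^2$ by at most $M_j^2$, and the expected
number of completions leading to that level is at most $\bar\mu a_{j-1}$. The
expected total increase of $X^2$ by time $t$ is therefore at most
\[
Ct\sum_{j\ge0}\frac{m_j^2}{m_0\cdots m_{j-1}}=Ct\sum_{j\ge0}e^{4-j}.
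\]
By Eqn.~\eqref{eq:convert}, the average stock is at most $k+C$. The position is
bounded, so orders have rate at most one. This proves the upper bound.

\emph{Lower bound.} Take a policy of finite cost, and now let
$k=\lfloor\log_{3/2}\La\rfloor$ and $d=\av{|I-k|}<\infty$. By Lemma
\ref{lem:lower}(a), it suffices to show that $\av I\ge k-C$. Let $x_i$ be the
rate of ticks that leave $I\le i$, so that $x_{-1}=0$. For real $M\ge1$, let
$e(M)$ be the rate of intervals between ticks during which the number of
outstanding orders at some time exceeds $M$.

We first show that
\begin{equation}\label{eq:e}
e(M)\le C(1+d)/M^2 .
\end{equation}
Consider the first time in such an interval at which the number exceeds $M$.
With probability at least $c$, the next $2/\underline\nu$ time units contain no
tick and at least $M/2$ deliveries. Let
$\Theta(i)=\int_k^i\min(|u-k|,M)\,du$. This function is increasing, and those
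deliveries raise $\Theta(I)$ by at least $M^2/16$. Only completions lower
$\Theta(I)$, each by at most $|I-k|+1$. Since $\E\Theta(I(t))=o(t)$, the
increases and the decreases have equal rates, and Eqn.~\eqref{eq:e} follows.

Next, start at a tick that leaves $I\le i$. The server is then operational. Stop
at the first of four events: a tick, a delivery, a jump of $Y$, or more than $M$
orders being outstanding. Until then, ticks have intensity at least $c$, while
deliveries and jumps of $Y$ have total intensity at most $CM$. Therefore
\[
1\le\Pb(\text{the stop is of the fourth kind})+CM\,\Pb(\text{the stop is a tick}).
\]
If the stop is a tick, then that tick either leaves $I\le i-1$ or is not a
completion. Summing over starting ticks and using Eqn.~\eqref{eq:idle}, we get
\[
x_i\le e(M)+CM(x_{i-1}+\eps).
\]

Put $z_i=\min(1,x_i+\eps)$ and take $M=z_{i-1}^{-1/3}$. By Eqn.~\eqref{eq:e},
$z_i\le Az_{i-1}^{2/3}$ with $A=C(1+d)\ge1$. Since $z_{-1}=\eps$, induction
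gives $z_i\le A^3\eps^{(2/3)^{i+1}}$. In particular,
\[
x_{k-1-j}\le\min\bigl\{1,\,A^3\exp(-(3/2)^j)\bigr\},\qquad0\le j<k .
\]
The stock does not fall between ticks, and the mean time to the next tick is
bounded. Hence $\av{\ind{I\le i}}\le Cx_i$. Summing over $i<k$ gives
$\av{(k-I)^+}\le C+C\log(1+d)$. Finally,
\[
\av I-k=d-2\av{(k-I)^+}\ge d-C-C\log(1+d),
\]
and the right side is bounded below uniformly in $d\ge0$.
\end{proof}

\section{Conclusion}

In heavy traffic, and for lead times with bounded mean residual life, the supply
regime decides how much is lost by using an $\sS$ policy. With one order at a
time, knowledge of the orbit, the server, and the environment is worth only a
bounded amount, although the cost itself diverges. With overlapping orders, any
randomness in $L$ makes the loss unbounded. This loss is of lower order than the
congestion term $C_b\kappa/\eps$, which no ordering policy can remove.

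The results also hold when the orbit is replaced by an ordinary queue. In that
case one sets $\varphi=r=0$, no tick is wasted while $N\ge1$, and the proofs are
otherwise unchanged.

We have not computed the constants in the $O(1)$ terms, so the results do not
say how close $\rho$ must be to one before the expansions are accurate. We also
leave open how far Eqn.~\eqref{eq:A} can be weakened in Theorem \ref{thm:one},
and the value of $V$ up to $O(1)$ when orders overlap and the lead time is
neither constant nor exponential.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
(a) Let $Gh=1-\mu$. The number of ticks by time $t$, minus $t$, plus $h(Y(t))$
is a martingale. Stop it at $\tau_i$, which has finite mean.

For the remaining parts we measure time on the supplier's clock. The chain $Y$
is still irreducible, and ticks have the bounded rate $\mu/\nu$.

(b) Put $p=|\cY|$, and let $T_x$ be the hitting time of the state $x$. Any state
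can be reached in fewer than $p$ jumps, so for all $u\ge0$,
\[
\Pb_\pi(\tau_p\le u)\le C(u\wedge1)^p\le C\,\Pb_y(T_x\le u).
\]
Fix $t$. The function $f_x(u)=\Pb_x(\tau_{n+1}\le t-u)$ is nonnegative and
nonincreasing. By the strong Markov property and the last display,
\[
\Pb_\pi(D(t)>n+p)\le\sum_x\E_\pi f_x(\tau_p)\le C\sum_x\E_yf_x(T_x)
\le C\,\Pb_y(D(t)>n).
\]
Integrate over the law of $L$ or of $L+L'$.

(c) The sum $L+L'$ satisfies Eqn.~\eqref{eq:A} with constant $2K$. Indeed,
$\E L\le K$, and conditioning on $L'$ gives
\[
\E(L+L'-t)^+\le K\,\Pb(L+L'>t,\ L'\le t)+2K\,\Pb(L'>t).
\]
Let $U$ be $L$ or $L+L'$, according to the value of $k$, and put
$J(n)=\E_\pi(D_k-n)^+$. Then
\[
J(n+1)\le C\,\E_\pi(U-\tau_{n+1})^+\le C\,\Pb_\pi(U>\tau_{n+1})\le CF_k(n).
\]
Since $J(n)=F_k(n)+J(n+1)$, we have $J(n)\le CF_k(n)$, and hence
$J(n+1)\le(1-c)J(n)$. Thus $F_k(n+i)\le J(n+i)\le Ce^{-ci}F_k(n)$.

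(d) The entry $\Gamma(y,y')$ is the probability, starting from $y$, that the
first tick occurs before the lead time ends and finds $Y=y'$. The columns with
$\mu(y')>0$ are positive, the others vanish, and all row sums are less than
one. The spectral radius $e^{-\gamma}$ therefore lies in $(0,1)$ and has a
strictly positive right eigenvector. By lack of memory,
$\Pb_y(D_1\ge n)=(\Gamma^n\mathbf 1)(y)\asymp e^{-\gamma n}$ for every $y$.
Conditioning at the end of the first lead time and summing by parts,
\[
\Pb_\pi(D_2\ge n)\asymp\E_\pi e^{-\gamma(n-D_1)^+}
=e^{-\gamma n}+(1-e^{-\gamma})\sum_{i=1}^ne^{-\gamma(n-i)}\,\Pb_\pi(D_1\ge i)
\asymp(n+1)e^{-\gamma n}.\qedhere
\]
\end{proof}

\end{document}
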